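# Matching the best positive multi-linear representation in polynomial time from samples and probability queries

Claude

*Autonomous unpublished manuscript*

**Abstract** A multi-linear representation (MLR) writes a distribution on $n$ discrete variables as a weighted sum of conjunctions, and supports marginalization in linear time. We study how to find a good MLR for an arbitrary distribution that can be sampled and evaluated pointwise, such as the joint distribution of a Bayesian network of any treewidth.

We give a randomized algorithm that runs in time $\mathrm{poly}(n,t,1/\varepsilon)$ and returns an MLR with $\mathrm{poly}(t/\varepsilon)$ terms. Its total variation error exceeds that of the best $t$-term MLR distribution with positive coefficients by at most $\varepsilon$. No assumption is made on the target, the lengths of the terms or the cardinalities of the variables. The output has signed coefficients and sums to one, and its negative values have total mass at most $\varepsilon$. Under the planted clique conjecture, no polynomial-time algorithm meets this guarantee with positive coefficients, even for $t=2$.

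**Keywords** Multi-linear representations · Mixtures of subcubes · Agnostic learning · Knowledge compilation

## 1 Introduction

A Bayesian network is easy to sample, and the probability of a complete assignment is easy to compute. Its marginals are #P-hard to compute (Roth 1996), and its conditional probabilities are NP-hard to approximate (Dagum and Luby 1993). One response is to approximate the distribution by a model in which inference is cheap. Roth and Samdani (2009) proposed multi-linear representations (MLRs) as such a model. They left two obstacles in place. The terms of the representation were chosen heuristically, with no accuracy guarantee. And since nonnegativity of an MLR is NP-hard to verify, they allowed only positive coefficients during learning.

We ask whether a good set of terms can be found efficiently whenever one exists. From samples alone this would require learning sparse parities with noise. We show that the answer is yes once the learner can also evaluate the target at points of its choice. For every such target $P$, we find in time $\mathrm{poly}(n,t,1/\varepsilon)$ an MLR $h$ with $\mathrm{poly}(t/\varepsilon)$ terms such that

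$$d(P,h)\le \min_g d(P,g)+\varepsilon .$$

Here $d$ is total variation distance and $g$ ranges over all $t$-term MLR distributions with positive coefficients (Theorem 1). The size of $h$ depends neither on the number of variables nor on their cardinalities. The theorem also covers signed competitors whose terms are short. It applies to the joint distribution of every Bayesian network, and to targets with polynomially bounded cardinalities that are accessed through conditional samples.

The output has signed coefficients, and it is nonnegative only up to total mass $\varepsilon$. This suffices for accurate inference. Assuming the planted clique conjecture, the signs cannot be avoided when $\varepsilon$ is inverse polynomial (Theorem 3). In this setting, therefore, the restriction to positive coefficients turns a polynomial-time problem into a hard one.

The main difficulty is that a term can carry substantial probability while occupying an exponentially small part of the domain. Uniform queries never find it, and most samples come from elsewhere. We locate such terms with a test on pairs of samples, followed by a linear program (Theorem 2).

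### 1.1 Related work

Multi-linear polynomials underlie exact compilation of Bayesian networks (Darwiche 2003). Lowd and Domingos (2010) studied approximate compilation into arithmetic circuits experimentally.

Positive MLRs are known in learning theory as mixtures of subcubes. From samples on Boolean variables, Chen and Moitra (2019) learn an exact mixture of $t$ subcubes in time $O_t(n^{O(\log t)}\mathrm{poly}(1/\varepsilon))$. De et al. (2015) generate candidate terms by intersecting logarithmically many samples, also at quasi-polynomial cost. Statistical query algorithms need $n^{\Omega(\log t)}$ time (Blum et al. 1994; Feldman et al. 2008).

We use the model with both samples and evaluations (Canonne and Rubinfeld 2014). Evaluations alone cannot even find a point mass. The closest results use conditional samples. Liu and Moitra (2025), extending Kakade et al. (2023), learn any low-rank distribution in polynomial time. Their class is larger than ours, but their theorem assumes that the target belongs to it, and the output is a sampler. Blanc et al. (2023) properly learn depth-$k$ decision tree distributions in time $\mathrm{poly}(n)(k/\varepsilon)^{O(k)}$. We know of no earlier polynomial-time algorithm that competes with the best mixture of subcubes on an arbitrary target.

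When all densities are within a polynomial factor of uniform, the method of Gopalan et al. (2008) for agnostically learning decision trees applies. It combines convex optimization with the Fourier search of Goldreich and Levin (1989) and Kushilevitz and Mansour (1993). Section 5.3 adapts that method, and we claim no novelty for it. The new step is the reduction to that situation, in Sects. 5.1 and 5.2.

This reduction resembles the algorithmic Freiman–Ruzsa theorems of Castro-Silva et al. (2026) and Arunachalam et al. (2026); see also Peng (2026). Those results use samples and membership queries to find a subspace of $\mathbb F_2^n$ related to a set of small doubling. We need coordinate structure, arbitrary alphabets and arbitrary targets, and we argue directly.

## 2 Preliminaries

Let $\Omega=[\kappa_1]\times\dots\times[\kappa_n]$, with each $\kappa_j\ge2$. The *volume* of a set $S$ of variables is $\mathrm{vol}(S)=\prod_{j\in S}\kappa_j$. Note that $2^{|S|}\le \mathrm{vol}(S)$. We write $\log$ for the binary logarithm and $u_+=\max(u,0)$.

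A *subcube* $C\subseteq\Omega$ fixes the values of some variables and leaves the others free. We write $F(C)$ for its set of free variables and $U_C$ for the uniform distribution on $C$. A *term* is the indicator function of a subcube. The volume of a term is the volume of the set of variables that it fixes. An MLR is a real linear combination of terms. It is *positive* if its coefficients are nonnegative, and *normalized* if its values sum to one.

Put $d(f,g)=\frac12\sum_x|f(x)-g(x)|$ and $\langle f,g\rangle=\sum_x f(x)g(x)$. For nonnegative functions define the *overlap*

$$\mathrm{ov}(f,g)=\sum_x\min\{f(x),g(x)\}.$$

Overlap is monotone and subadditive in each argument, and $\mathrm{ov}(f,cg)\le c\,\mathrm{ov}(f,g)$ for $c\ge1$. If $P$ and $g$ are distributions and $h$ is normalized, then

$$d(P,g)=1-\mathrm{ov}(P,g),\qquad d(P,h)=\sum_x(P(x)-h(x))_+ . \tag{1}$$

An algorithm has *sample and evaluation access* to $P$ if it can draw independent samples from $P$ and obtain $P(x)$ for any $x\in\Omega$. We count oracle calls, arithmetic operations and uniform draws from the sets $[\kappa_j]$. For rational inputs, counting bits adds a factor polynomial in the same parameters and in the bit lengths of the $\kappa_j$ and of the values $P(x)$.

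We use the orthogonal decomposition of functions on a product space (O'Donnell 2014, Sect. 8.3). For a subcube $B$, a set $S\subseteq F(B)$, points $\alpha,x\in B$ and a function $\psi:B\to\mathbb R$, let

$$e_{S,\alpha}(x)=\prod_{j\in S}\big(\kappa_j\mathbf 1[x_j=\alpha_j]-1\big),\qquad \psi_S(x)=\mathbb E_{\alpha\sim U_B}[\psi(\alpha)e_{S,\alpha}(x)].$$

The maps $\psi\mapsto\psi_S$ are mutually orthogonal projections in $L^2(U_B)$, and $\psi=\sum_S\psi_S$. The function $\psi_S$ depends only on $x_S$. It vanishes if $\psi$ does not depend on some variable in $S$. The kernel $e_{S,\alpha}(x)$ is symmetric in $\alpha$ and $x$, has absolute value at most $\mathrm{vol}(S)$, and has mean zero when $S\ne\emptyset$. It is an MLR with at most $2^{|S|}$ terms.

## 3 Representational issues: signs and validity

We first describe the distributions with which the learner competes, and then the sense in which its output is a distribution.

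### 3.1 The comparison class

Let $W\ge1$ be an integer. A *$W$-block* is a distribution of the form $U_C\cdot f$, where $f$ is an MLR in the variables $F(C)$ whose terms have volume at most $W$. The subcube $C$ is arbitrary, and the coefficients of $f$ may have any sign and magnitude. The size of the block is the number of terms of $f$.

Let $\mathcal M(t,W)$ be the set of mixtures of $W$-blocks of total size at most $t$. This set is compact, and we put

$$\mathrm{OPT}_{t,W}(P)=\min_{g\in\mathcal M(t,W)}d(P,g).$$

The class $\mathcal M(t,1)$ consists exactly of the positive MLR distributions with at most $t$ terms. On Boolean variables, $\mathcal M(t,2^k)$ also contains every signed $t$-term MLR distribution whose terms have at most $k$ literals.

No bound on the coefficients is needed, because nonnegativity supplies a well-conditioned expansion.

**Lemma 1** *Let $\pi=U_B\cdot\psi$ be a distribution, where $\psi$ is an MLR in the variables $F(B)$ with at most $t$ terms, each of volume at most $V$. There is a family $\mathcal S$ of fewer than $tV$ nonempty sets, each of volume at most $V$, such that*

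$$\psi=1+\sum_{S\in\mathcal S}\mathbb E_{\alpha\sim\pi}[e_{S,\alpha}].$$

*Moreover, $\psi\le tV^2$ on $B$.*

*Proof* The component $\psi_S$ vanishes unless some term fixes all the variables in $S$. There are at most $tV$ such sets, counting the empty set. By definition $\psi_S=\mathbb E_{\alpha\sim\pi}[e_{S,\alpha}]$. Hence $\psi_\emptyset=1$, and $|\psi_S|\le V$ for each of these sets. □

### 3.2 Validity

For a normalized MLR $h$, let $\mathrm{neg}(h)=\sum_x(-h(x))_+$. Then $\hat h=h_+/(1+\mathrm{neg}(h))$ is a distribution. For every distribution $P$,

$$\|P-h_+\|_1=\|P-h\|_1-\mathrm{neg}(h),\qquad \|h_+-\hat h\|_1=\|h_+-h\|_1=\mathrm{neg}(h).$$

Consequently,

$$d(P,\hat h)\le d(P,h),\qquad d(h,\hat h)\le\mathrm{neg}(h). \tag{2}$$

So an MLR with small negative mass is close to a distribution that approximates $P$ at least as well. We will keep $\mathrm{neg}(h)$ small by a convex penalty, and never need to verify nonnegativity.

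## 4 Inference

For an MLR $h$ and a subcube $C$, the sum $h(C)=\sum_{x\in C}h(x)$ takes $O(n)$ operations per term (Roth and Samdani 2009). Let the evidence $e$ and the query $q$ be subcubes. Compute

$$a=h(e\cap q)_+,\qquad b=\big(h(e)-h(e\cap q)\big)_+ .$$

Answer $h(q\mid e)=a/(a+b)$, or $1/2$ if $a=b=0$.

**Proposition 1** *Let $\mathcal E$ be any family of disjoint subcubes of positive $P$-probability, such as the possible assignments to a set of evidence variables. For any choice of queries $q_e$,*

$$\sum_{e\in\mathcal E}P(e)\,\big|P(q_e\mid e)-h(q_e\mid e)\big|\le2\,d(P,h).$$

*Proof* Fix $e$, and let $p=P(e\cap q_e)$ and $r=P(e)-p$. If $a+b>0$, the summand equals $|(p-a)b-(r-b)a|/(a+b)$. Otherwise it equals $|p-r|/2$. In both cases it is at most $\max\{|p-a|,|r-b|\}$. Since $p,r\ge0$, this is at most $\sum_{x\in e}|P(x)-h(x)|$. Now sum over $e$. □

## 5 Learning

This section proves the main result.

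**Theorem 1** *There is a randomized algorithm that takes integers $t,W\ge1$, a number $\varepsilon\in(0,1)$, and sample and evaluation access to an arbitrary distribution $P$ on $\Omega$. It runs in time $(ntW/\varepsilon)^{O(1)}$ and returns a normalized MLR $h$ with signed coefficients and $(2tW/\varepsilon)^{O(1)}$ terms. With probability at least $9/10$,*

$$d(P,h)\le\mathrm{OPT}_{t,W}(P)+\varepsilon\qquad\text{and}\qquad \mathrm{neg}(h)\le\varepsilon .$$

*The implied constants are absolute.*

We first recover, approximately, the free variables of every subcube that matters. We then turn these sets into a dictionary, and finally optimize over its convex hull.

### 5.1 Learning the free variables of a term

Fix an integer $L\ge2$. For $x,y\in\Omega$, let $D(x,y)=\{j:x_j\ne y_j\}$. Call two ordered pairs *equivalent* if they have the same difference set $D$ and the same common values outside $D$. In the language of itemset mining, the two pairs of records generate the same closed pattern.

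**Pair test.** Given $(x,y)$, draw $(z,z')$ uniformly from its equivalence class. That is, keep the common coordinates, and at each $j\in D(x,y)$ independently choose a uniform ordered pair of distinct values. Accept if

$$P(x)P(y)\le L^4\,P(z)P(z').$$

Let $a(x,y)$ be the acceptance probability. The first property of the test is that a point of a subcube $C$ is rarely paired with a point that violates many of its literals. This holds for every $P$ and $C$.

**Lemma 2** *For every subcube $C$, with $F=F(C)$,*

$$\sum_{x\in C}\sum_{y\in\Omega}P(x)P(y)\,a(x,y)\,\mathrm{vol}\big(D(x,y)\setminus F\big)\le L^4 .$$

*Proof* Consider an equivalence class $E$ with difference set $D$. For a uniform pair $(x,y)\in E$, the string $x_D$ is uniform. So at most a $1/\mathrm{vol}(D\setminus F)$ fraction of the pairs in $E$ have $x\in C$. By the acceptance rule, every $(x,y)\in E$ satisfies

$$P(x)P(y)\,a(x,y)\le\frac{L^4}{|E|}\sum_{(z,z')\in E}P(z)P(z').$$

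The class therefore contributes at most $L^4\sum_{(z,z')\in E}P(z)P(z')$. The classes partition $\Omega^2$, so these bounds sum to $L^4$. □

The second property is that many pairs inside $C$ are accepted, provided that $U_C$ overlaps $P$. Define

$$G=\{x\in C:\ U_C(x)/L\le P(x)\le L\,U_C(x)\}.$$

**Lemma 3** *If $\mathrm{ov}(P,U_C)\ge3/L$, then for independent $x,y\sim U_C$,*

$$\mathbb E\big[\mathbf 1_G(x)\mathbf 1_G(y)\,a(x,y)\big]\ge L^{-4}.$$

*Proof* The points with $P>L\,U_C$ have $U_C$-mass at most $1/L$. The points with $P<U_C/L$ have $P$-mass at most $1/L$. Thus $\mathrm{ov}(P,U_C)\le U_C(G)+2/L$, which gives $U_C(G)\ge1/L$.

The set $C\times C$ is a union of equivalence classes. Given the class $E$ of $(x,y)$, the pairs $(x,y)$ and $(z,z')$ are independent and uniform in $E$. By Cauchy–Schwarz,

$$\Pr[x,y,z,z'\in G]=\mathbb E_E\Big[\Pr[x,y\in G\mid E]^2\Big]\ge U_C(G)^4\ge L^{-4}.$$

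The test accepts whenever all four points lie in $G$. □

Among the accepted partners of a point $x\in C$, those from $C$ may still be a small minority, so a vote on each coordinate would fail. We instead weight the partners so that their difference sets cover as much as possible. Lemma 2 ensures that no admissible weighting gains much outside $F(C)$.

Let $\ell_j=\lfloor\log\kappa_j\rfloor$ and $\ell(S)=\sum_{j\in S}\ell_j$, so that $2^{\ell(S)}\le\mathrm{vol}(S)\le4^{\ell(S)}$.

**Procedure FREE$(L)$.** Set $k=\lceil32\ln(10n)\rceil$ and $m=20L^5k$.

1. Draw $x,y_1,\dots,y_m$ from $P$ and run the pair test on each $(x,y_i)$. Let $I$ be the set of accepted indices, and let $D_i=D(x,y_i)$. If $|I|<k$, return $\emptyset$.
2. Over all $\lambda\in[0,1/k]^I$ with $\sum_i\lambda_i=1$, maximize
$$\sum_{j=1}^n\ell_j\min\{1,8p_j\},\qquad\text{where } p_j=\sum_{i\in I:\ j\in D_i}\lambda_i .$$
3. Return $F'=\{j:p_j\ge1/16\}$.

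Step 2 is a linear program, so the procedure takes time $\mathrm{poly}(n,L)$.

**Theorem 2** *Let $P$ be any distribution and $C$ any subcube with $\mathrm{ov}(P,U_C)\ge3/L$. With probability at least $1/(6L^5)$, the output of FREE$(L)$ satisfies*

$$\mathrm{vol}\big(F'\,\triangle\,F(C)\big)\le L^{c},\qquad c=1704 .$$

*Proof* Write $F=F(C)$.

*The first sample.* For $x\in C$, put

$$u(x)=\mathbb E_{y\sim U_C}[\mathbf 1_G(y)a(x,y)],\qquad v(x)=\sum_yP(y)\,a(x,y)\,\mathrm{vol}(D(x,y)\setminus F).$$

Since $u\le1$, Lemma 3 shows that the points $x\in G$ with $u(x)\ge1/(2L^4)$ have $U_C$-mass at least $1/(2L^4)$. Their $P$-mass is therefore at least $1/(2L^5)$. By Lemma 2, the points $x\in C$ with $v(x)>4L^9$ have $P$-mass at most $1/(4L^5)$. So with probability at least $1/(4L^5)$, the first sample satisfies

$$x\in G,\qquad u(x)\ge\frac1{2L^4},\qquad v(x)\le4L^9 .$$

Fix such an $x$. It suffices to show that the procedure now succeeds with probability at least $0.7$.

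*Partners from $G$.* Call trial $i$ *clean* if $y_i\in G$ and the test accepts. Each trial is clean with probability at least $u(x)/L\ge1/(2L^5)$. Let $\nu$ be the distribution of $y_i$ given that the trial is clean. Then $\nu\le2L^6U_C$ pointwise. By subadditivity of entropy, the marginals $\nu_j$ satisfy

$$\sum_{j\in F}\mathrm{KL}(\nu_j\,\|\,\mathrm{uniform})\le\mathrm{KL}(\nu\,\|\,U_C)\le\log(2L^6)\le7\log L .$$

Let $J$ be the set of $j\in F$ with $\nu_j(x_j)\ge3/4$. For $j\in J$, data processing gives

$$\mathrm{KL}(\nu_j\,\|\,\mathrm{uniform})\ge\tfrac34\log\kappa_j+\tfrac14\log\tfrac{\kappa_j}{\kappa_j-1}-H(\tfrac34)\ge\tfrac16\log\kappa_j ,$$

where $H(3/4)<0.82$ is the binary entropy. The last inequality is immediate for $\kappa_j=2$. For $\kappa_j\ge3$ it follows from $\frac7{12}\log3>0.82$. Hence

$$\ell(J)\le42\log L. \tag{3}$$

*The remaining samples.* Each of the following events fails with probability at most $0.1$.

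(a) At least $k$ trials are clean. Their number is binomial with mean at least $10k$, and Chebyshev's inequality applies.

(b) If (a) holds, then every $j\in F\setminus J$ lies in $D_i$ for at least $k/8$ of the first $k$ clean trials. Given which trials are clean, these samples are independent with law $\nu$, and each has $j\in D_i$ with probability above $1/4$. Hoeffding's inequality and a union bound give failure probability at most $ne^{-k/32}\le0.1$.

(c) $\sum_{i\in I}\mathrm{vol}(D_i\setminus F)\le40mL^9$. The expectation of this sum is $m\,v(x)$, and Markov's inequality applies.

Assume that all three hold.

*The linear program.* For every feasible $\lambda$, Jensen's inequality and (c) give

$$\sum_{j\notin F}\ell_jp_j=\sum_{i\in I}\lambda_i\,\ell(D_i\setminus F)\le\log\sum_{i\in I}\lambda_i\mathrm{vol}(D_i\setminus F)\le\log(800L^{14})\le24\log L. \tag{4}$$

In particular, $\ell(F'\setminus F)\le384\log L$.

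Uniform weights on the first $k$ clean trials are feasible. By (b), their objective value is at least $\ell(F)-\ell(J)$. By (4), the variables outside $F$ contribute at most $192\log L$ to the value of any feasible point. Together with (3), this shows that an optimal solution satisfies

$$\sum_{j\in F}\ell_j\big(1-\min\{1,8p_j\}\big)\le234\log L .$$

Each $j\in F\setminus F'$ contributes more than $\ell_j/2$ to this sum, so $\ell(F\setminus F')\le468\log L$. Therefore $\mathrm{vol}(F'\triangle F)\le4^{852\log L}=L^{1704}$. □

### 5.2 From free variables to a dictionary

Set

$$L=\lceil12tW^2/\varepsilon\rceil,\qquad V_0=L^c,\qquad V=V_0W,\qquad \beta=\frac{\varepsilon}{4tV_0}.$$

Run FREE$(L)$ independently $\lceil6L^5\ln(30t)\rceil$ times. Then draw $\lceil\beta^{-1}\ln(30tV_0)\rceil$ fresh samples. For every returned set $F'$ and every fresh sample $y$, put into a list $\mathcal B$ the subcube through $y$ with free set $F'$. The length of $\mathcal B$ is polynomial in $tW/\varepsilon$.

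The dictionary $\mathcal A$ consists of the *atoms*

$$U_B\qquad\text{and}\qquad U_B\cdot(1+tV\,e_{S,\alpha}),$$

where $B\in\mathcal B$, $\alpha\in B$, and $S\subseteq F(B)$ is nonempty with $\mathrm{vol}(S)\le V$. Every atom is a normalized MLR with at most $V+1$ terms. The dictionary can have superpolynomial size, and we never list it.

**Lemma 4** *With probability at least $14/15$, the convex hull of $\mathcal A$ contains a distribution $g^*$ with $d(P,g^*)\le\mathrm{OPT}_{t,W}(P)+\varepsilon/2$.*

*Proof* Fix an optimal $g=\sum_iw_i\,U_{C_i}f_i$. Let $t_i$ be the size of block $i$, so that $\sum_it_i\le t$. We discard the parts of $g$ that overlap little with $P$, and show that the rest can be represented.

First discard each block with $\mathrm{ov}(P,U_{C_i})<3/L$. By Lemma 1, $w_iU_{C_i}f_i\le t_iW^2U_{C_i}$. The discarded blocks therefore have total overlap at most $3tW^2/L\le\varepsilon/4$ with $P$.

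By Theorem 2 and a union bound, with probability at least $29/30$ every remaining block has a returned set $F_i'$ with $\mathrm{vol}(F_i'\triangle F(C_i))\le V_0$. The subcubes with free set $F_i'$ partition $\Omega$, and exactly $\mathrm{vol}(F(C_i)\setminus F_i')\le V_0$ of them meet $C_i$. Split $w_iU_{C_i}f_i$ into its restrictions to these subcubes. This gives at most $tV_0$ nonnegative *pieces* in all.

Discard each piece whose subcube $B$ has $P(B)<\beta$. These pieces have total overlap at most $tV_0\beta=\varepsilon/4$ with $P$. With probability at least $29/30$, the subcube of every remaining piece contains a fresh sample, and so belongs to $\mathcal B$.

Consider a remaining nonzero piece, from block $i$ and subcube $B$. As a function on $B$, it is a constant multiple of the product of two factors:

- the literals of $C_i$ on the variables $F_i'\setminus F(C_i)$;
- the function $f_i$, with the values fixed by $B$ substituted.

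It is thus an MLR in the variables $F(B)$ with at most $t$ terms, each of volume at most $V_0W=V$. Normalize it to a distribution $\pi$. Lemma 1 gives

$$\pi=\Big(1-\frac{|\mathcal S|}{tV}\Big)U_B+\frac1{tV}\sum_{S\in\mathcal S}\mathbb E_{\alpha\sim\pi}\big[U_B\cdot(1+tVe_{S,\alpha})\big],$$

which lies in the convex hull of $\mathcal A$.

Let $g_1$ be the sum of the remaining pieces. Obtain $g^*$ by adding to $g_1$ the multiple of $U_{B}$, for any one $B\in\mathcal B$, that restores total mass one. Then $g^*$ is a distribution in the convex hull, and

$$\mathrm{ov}(P,g^*)\ge\mathrm{ov}(P,g_1)\ge\mathrm{ov}(P,g)-\varepsilon/2 .$$

The claim follows from (1). □

### 5.3 Learning the coefficients

Linear functions can be approximately maximized over $\mathcal A$ by the Kushilevitz–Mansour search. We give the version needed for arbitrary alphabets.

**Lemma 5** *Given evaluation access to $s:\Omega\to[0,1]$ and numbers $\xi,\delta\in(0,1)$, one can find an atom $A$ such that, with probability at least $1-\delta$,*

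$$\langle s,A\rangle\ge\max_{A'\in\mathcal A}\langle s,A'\rangle-\xi .$$

*The time is polynomial in $n,|\mathcal B|,t,V,1/\xi$ and $\log(1/\delta)$.*

*Proof* Fix $B\in\mathcal B$, and let $s_S$ be the components of the restriction of $s$ to $B$. Then

$$\langle s,U_B\cdot(1+tVe_{S,\alpha})\rangle=\langle s,U_B\rangle+tV\,s_S(\alpha).$$

Put $\theta=\xi/(2tV)$. If $|s_S(\alpha)|<\theta$, replacing this atom by $U_B$ loses at most $\xi/2$. Otherwise $\mathbb E_{U_B}[s_S^2]\ge\gamma:=\theta^2/V$, because $s_S$ depends only on $x_S$, which takes at most $V$ values. It is therefore enough to find a short list containing every $S$ with $\mathrm{vol}(S)\le V$ and $\mathbb E[s_S^2]\ge\gamma$.

Let $F_i$ consist of the first $i$ free variables of $B$. For $T\subseteq F_i$, define

$$\omega_i(T)=\sum_{S:\ S\cap F_i=T}\mathbb E[s_S^2]=\mathbb E\big[s(x)s(y)e_{T,y}(x)\big].$$

In the last expression, $x\sim U_B$, and $y$ is obtained from $x$ by resampling the variables in $F_i$. The identity follows by applying the projection for $T$ to the variables in $F_i$ only. When $\mathrm{vol}(T)\le V$, the random variable is bounded by $V$ in absolute value. So polynomially many samples estimate $\omega_i(T)$ within $\gamma/4$.

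Start from $T=\emptyset$ at level $0$. At each level, extend every retained set in both possible ways. Retain an extension if its volume is at most $V$ and its estimated weight is at least $3\gamma/4$. If all estimates are accurate, every prefix of a required set is retained. The weights at one level sum to $\mathbb E[s^2]\le1$, so at most $2/\gamma$ sets are retained per level. Abort if this bound is exceeded.

Do this for every $B$. Each final set $S$ gives at most $V$ atoms. Estimate $\langle s,A\rangle$ within $\xi/4$ for these atoms and for all the $U_B$, again by sampling from $U_B$, and return the atom with the largest estimate. The total loss is at most $\xi$. Hoeffding's inequality and a union bound over the polynomially many estimates give the stated confidence. □

We now run the Frank–Wolfe method with this approximate oracle (Frank and Wolfe 1956; Jaggi 2013). Let $\Lambda=2/\varepsilon$ and

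$$\Psi(h)=\sum_x(P(x)-h(x))_++\Lambda\,\mathrm{neg}(h).$$

**Lemma 6** *In time polynomial in $ntW/\varepsilon$, one can compute a convex combination $h$ of $\mathrm{poly}(tW/\varepsilon)$ atoms such that, with probability at least $29/30$, $\Psi(h)\le\Psi(g^*)+\varepsilon/2$ for every $g^*$ in the convex hull of $\mathcal A$.*

*Proof* Let $R=|\mathcal B|^{-1}\sum_{B\in\mathcal B}U_B$ and $M=|\mathcal B|(1+tV^2)$. Every $h$ in the convex hull satisfies $|h|\le MR$ pointwise. Set

$$\sigma=\frac{\varepsilon}{8(1+\Lambda)},\qquad \eta=\frac{\sigma^2}{2M^2}.$$

Let $\phi(u)$ equal $0$ for $u\le0$, $u^2/(2\sigma)$ for $0\le u\le\sigma$, and $u-\sigma/2$ for $u\ge\sigma$. This function is convex, and $u_+-\sigma/2\le\phi(u)\le u_+$. Its derivative lies in $[0,1]$ and is $1/\sigma$-Lipschitz. Define

$$\Phi(h)=P\{x:R(x)=0\}+\mathbb E_{x\sim R}\left[\phi\Big(\frac{P(x)-h(x)}{R(x)}\Big)+\Lambda\,\phi\Big(\frac{-h(x)}{R(x)}\Big)\right].$$

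Then $\Phi$ is convex and nonnegative, and $\Psi-\varepsilon/16\le\Phi\le\Psi$ on the convex hull. Its gradient at $h$ is $-(1+\Lambda)s_h$, where

$$s_h=\frac{\phi'\big((P-h)/R\big)+\Lambda\,\phi'(-h/R)}{1+\Lambda}$$

on the support of $R$, and $s_h=0$ elsewhere. The function $s_h$ takes values in $[0,1]$, and each value can be computed with one query to $P$.

Start with $h=U_B$ for any $B\in\mathcal B$, so that $\Phi(h)\le1$. In each step, apply Lemma 5 to $s_h$ with $\xi=\sigma$, obtaining an atom $A$. Replace $h$ by $h'=(1-\eta)h+\eta A$. Since $|A-h|\le2MR$, the Lipschitz bound on $\phi'$ gives

$$\Phi(h')\le\Phi(h)-\eta(1+\Lambda)\langle s_h,A-h\rangle+(1+\Lambda)\frac{2\eta^2M^2}{\sigma}.$$

If the oracle call succeeds, $\langle s_h,A\rangle\ge\langle s_h,g^*\rangle-\sigma$. By convexity, $(1+\Lambda)\langle s_h,g^*-h\rangle\ge\Phi(h)-\Phi(g^*)$. Combining these inequalities,

$$\Phi(h')-\Phi(g^*)\le(1-\eta)\big(\Phi(h)-\Phi(g^*)\big)+\eta\,\varepsilon/4 .$$

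After $T=\lceil\eta^{-1}\ln(8/\varepsilon)\rceil$ steps, the difference is at most $\varepsilon/8+\varepsilon/4$. Hence $\Psi(h)\le\Psi(g^*)+\varepsilon/2$. Taking $\delta=1/(30T)$ in each call gives the stated probability. □

### 5.4 Summary of the algorithm

The algorithm has three steps.

- Run FREE$(L)$ repeatedly to obtain candidate sets of free variables.
- Form the subcubes with these free sets through fresh samples.
- Run the iteration of Lemma 6, and expand the selected atoms into terms.

*Proof of Theorem 1* With probability at least $9/10$, the conclusions of Lemmas 4 and 6 both hold. The output $h$ is normalized, and the function $g^*$ of Lemma 4 is a distribution. By (1),

$$d(P,h)+\Lambda\,\mathrm{neg}(h)=\Psi(h)\le d(P,g^*)+\varepsilon/2\le\mathrm{OPT}_{t,W}(P)+\varepsilon\le2 .$$

This gives both guarantees, since $\Lambda=2/\varepsilon$. The output has at most $(T+1)(V+1)$ terms, a polynomial in $tW/\varepsilon$ alone. Every step takes polynomial time. □

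A Bayesian network provides both oracles for its joint distribution. Theorem 1 and Proposition 1 therefore give the following.

**Corollary 1** *Given any Bayesian network with joint distribution $P$, one can compute a signed MLR with $\mathrm{poly}(t/\varepsilon)$ terms in time polynomial in $t$, $1/\varepsilon$ and the size of the network. With probability at least $9/10$, its error is at most $\mathrm{OPT}_{t,1}(P)+\varepsilon$. In that event, for every set of evidence variables, it answers conditional queries with mean absolute error at most $2(\mathrm{OPT}_{t,1}(P)+\varepsilon)$ over evidence drawn from $P$.*

Because the target in Theorem 1 is arbitrary, evaluations can be replaced by conditional samples. The simulation below is of the kind used by Liu and Moitra (2025).

**Corollary 2** *Suppose the learner can only sample $x_j$ from $P$ conditioned on a prefix $x_1,\dots,x_{j-1}$ of its choice. Prefixes of probability zero may be answered from arbitrary fixed distributions. Then the guarantees of Theorem 1 hold with probability at least $4/5$, in time that is also polynomial in $\kappa=\max_j\kappa_j$.*

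*Proof* The first time a prefix is needed, draw $m=\lceil\kappa(10n/\varepsilon)^2\rceil$ samples of the next variable and store their empirical distribution. Imagine these tables drawn in advance for all prefixes. They define a distribution $\tilde P$ to which we have exact sample and evaluation access.

Each table has expected total variation error at most $\frac12\sqrt{\kappa/m}$. Coupling the variables in order gives $\mathbb E\,d(P,\tilde P)\le\frac n2\sqrt{\kappa/m}\le\varepsilon/20$. So $d(P,\tilde P)\le\varepsilon$ with probability at least $19/20$. Theorem 1 applied to $\tilde P$ then yields $d(P,h)\le\mathrm{OPT}_{t,W}(P)+3\varepsilon$. Rescale $\varepsilon$. □

## 6 Hardness of learning with positive coefficients

We now show that the output needs negative coefficients, even when the competitor has none. We assume the planted clique conjecture (see Jerrum 1992) in the following form. No randomized polynomial-time algorithm distinguishes, with advantage $1/2$ for all large $N$, between $G(N,1/2)$ and the same random graph with a clique planted on $\lceil N^{1/3}\rceil$ vertices. As in Hazan and Krauthgamer (2011), the reduction extracts a subgraph of logarithmic size that is too biased to occur by chance.

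**Theorem 3** *Assume the planted clique conjecture. There is no algorithm that, given $\varepsilon$ and sample and evaluation access to an arbitrary distribution $P$ on $n$ Boolean variables, runs in time $\mathrm{poly}(n,1/\varepsilon)$ and returns with probability at least $2/3$ a positive MLR $h$ with*

$$d(P,h)\le\mathrm{OPT}_{2,1}(P)+\varepsilon .$$

*This holds even if $h$ need not be normalized and its size is limited only by the running time.*

*Proof* Suppose such an algorithm runs in time $(n/\varepsilon)^a$, for an integer $a\ge1$. Take a graph on $N$ vertices, with $N$ large. Put

$$K=50(2a+3)^3,\quad k=\lceil K\log N\rceil,\quad \tau=\lfloor k^2/4\rfloor,\quad r=\lceil2\log N\rceil+2,\quad \varepsilon=2^{-k-r}.$$

Let $\Gamma_{ij}$ be $1$ on edges and $-1$ on non-edges, and let $Q(v)=\sum_{i<j}\Gamma_{ij}v_iv_j$.

*The target.* The variables are a bit $b$, a vector $x\in\{-1,1\}^N$, and a string $u$ made of $r$ groups of $N$ bits. Thus $n\le N^2$. Let $Z(u)\in\{0,\dots,2^r-1\}$ be the integer whose binary digits are the parities of the groups. Let $P$ be uniform on

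$$Y=\{(b,x,u):\ Z(u)<2^{r-1}+b\,(Q(x)-\tau)\}.$$

The threshold is an integer between $2^{r-2}$ and $3\cdot2^{r-2}$.

Suppose a subcube $C$ fixes fewer than $N$ variables. Under $U_C$, the value $Z(u)$ is uniform and independent of $(b,x)$. With $v_C=\mathbb E_{U_C}[x]\in\{-1,0,1\}^N$, we get

$$U_C(Y)=\tfrac12+2^{-r}\,\mathbb E_{U_C}[b]\,\big(Q(v_C)-\tau\big). \tag{5}$$

In particular, $Y$ has the known density $\rho=\frac12-\tau2^{-r-1}\in[\frac14,\frac12]$. We can therefore evaluate $P$ exactly, and sample it by rejection in polynomial time with negligible failure probability. Since $1/\varepsilon$ is polynomial in $N$, the learner can be run in time $\mathrm{poly}(N)$.

Let $l=(2a+3)k$. Declare that a clique is planted if the output contains a term whose subcube $C$ fixes at most $l$ variables and has $Q(v_C)>\tau$.

*No planted clique.* If $v\in\{-1,0,1\}^N$ has at most $l$ nonzero entries, then $Q(v)$ is a sum of at most $l^2/2$ independent signs. By Hoeffding's inequality, the probability that any such $v$ has $Q(v)>\tau$ is at most

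$$(2N+1)^le^{-\tau^2/l^2}\le\exp\Big(\frac{(2a+3)k^2}{K}-\frac{k^2}{25(2a+3)^2}\Big)=o(1).$$

*Planted clique.* Choose $k$ vertices of the clique. Let $C_1$ fix $b=1$ and set $x_i=1$ on these vertices. Let $C_0$ fix only $b=0$. Put $w=2^{-k-1}/\rho\ge2^{-k}$ and $g=wU_{C_1}+(1-w)U_{C_0}$.

Everywhere, $g$ is at most $2^{-n}/\rho$, which is the value of $P$ on $Y$. Hence, by (5),

$$\mathrm{ov}(P,g)=g(Y)=\tfrac12+w\,2^{-r}\Big(\binom k2-\tau\Big)\ge\tfrac12+3\varepsilon .$$

A successful output $h=\sum_iw_iU_{B_i}$, with $w_i\ge0$, thus has $d(P,h)\le\frac12-2\varepsilon$. On the other hand,

$$d(P,h)=\tfrac12\Big(1+\sum_iw_i\Big)-\mathrm{ov}(P,h)\ge\tfrac12+\sum_i\Big(\frac{w_i}2-\mathrm{ov}(P,w_iU_{B_i})\Big). \tag{6}$$

Suppose that no clique is declared. If $B_i$ fixes at most $l$ variables, then (5) gives $\mathrm{ov}(P,w_iU_{B_i})\le w_iU_{B_i}(Y)\le w_i/2$. If it fixes more, then $\mathrm{ov}(P,w_iU_{B_i})\le P(B_i)\le4\cdot2^{-l}$.

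Since $n/\varepsilon\le2^{2k}$, there are at most $2^{2ak}$ terms. The terms of the second kind therefore lower (6) by at most $4\cdot2^{-3k}\le\varepsilon$. This gives $d(P,h)\ge\frac12-\varepsilon$, a contradiction.

So a planted clique is declared with probability at least $2/3-o(1)$, contrary to the conjecture. □

## 7 Conclusion

Any distribution that can be sampled and evaluated can be compiled, in polynomial time, into a signed MLR that is within $\varepsilon$ as accurate as its best $t$-term positive MLR. By (2), the output is within $\varepsilon$ of a distribution with the same guarantee. Under the planted clique conjecture, positive coefficients cannot achieve this.

The result is a statement about complexity. The exponents in our analysis are very large, and the algorithm as stated is not practical. We leave three questions open. The first is whether the output can be made nonnegative at every point. The second is whether one can compete in polynomial time with all signed $t$-term MLR distributions, with no dependence on the block parameter $W$. The third is whether Theorem 2 extends from subcubes to arbitrary product distributions.
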